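# A conditional factorial lower bound for the vehicle routing problem with stochastic demands and preventive recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the vehicle routing problem with stochastic demands can be solved to optimality, for $n$ customers with independent integer demands that do not exceed the vehicle capacity $C$. Running times are stated up to a factor polynomial in $C$ and the input length. With classical recourse, dynamic programming over subsets takes $2^{O(n)}$ time. We prove that with optimal preventive recourse no algorithm runs in $2^{o(n\log n)}$ time, unless FPT = W[1]. This holds even for a single route with all travel costs equal to one. Moreover, a running time of $(n!)^{\alpha}$ would give a running time of $2^{(\alpha+o(1))\nu}$, up to a polynomial factor, for Max-SAT with $\nu$ variables and clauses of any length. Next, we consider the best possible lower bound for a partial route, on which integer L-shaped methods are built. Unless FPT = W[1], under preventive recourse it cannot be approximated within a factor $2^{n+C}$ in $2^{o(n\log n)}$ time, even for metric travel costs. Finally, for every fixed capacity we give an exact algorithm that uses $2^{O(n)}(n!)^{1-1/(2C+2)}$ arithmetic operations.

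## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before demand is known, and a vehicle observes the demand of a customer when it gets there. Under classical recourse, the vehicle restocks at the depot only when its load is insufficient. Under preventive recourse, it may also restock between two customers, and these decisions are optimized. In this paper, we show that under a standard complexity assumption this extra freedom raises the worst-case running time of exact algorithms from $2^{O(n)}$ to $2^{\Theta(n\log n)}$, where $n$ is the number of customers. Here and in the rest of the introduction, we omit factors that are polynomial in the input length and the vehicle capacity $C$.

Exact algorithms for preventive recourse include the integer L-shaped methods of Louveaux and Salazar-González (2018), Salavati-Khoshghalb et al. (2019), Hoogendoorn and Spliet (2022) and Legault et al. (2025), and the branch-price-and-cut algorithm of Florio et al. (2020). The problem is difficult even with one vehicle. Florio et al. (2023) remark that general single-vehicle instances with 25 customers were beyond the algorithms then available.

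The usual explanation is that the VRPSD contains the traveling salesman problem. NP-hardness is also known for several pricing problems (Fukasawa and Gunter, 2023; Ota and Fukasawa, 2025). However, NP-hardness does not distinguish between the recourse models. The dynamic program of Held and Karp (1962) avoids enumerating the $n!$ tours of the traveling salesman problem, and it extends to classical recourse. A dynamic program over subsets also exists if the next customer may be chosen after every observation, which is known as reoptimization (Dror et al., 1989). For preventive recourse, which lies between these two models, we know of no earlier worst-case bound that substantially improves on enumeration.

The same question arises inside the integer L-shaped method. Partial route inequalities need a lower bound on the expected costs of recourse over all orders in which a set of customers can be visited. Hoogendoorn and Spliet (2022, Section 5.2) point out that the best such bound is the minimum over these orders. They leave open how to compute it efficiently, and develop three dynamic programs that give weaker bounds.

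We address both questions, and obtain three results.

1. Unless FPT = W[1], the VRPSD with preventive recourse cannot be solved in $2^{o(n\log n)}$ time. This holds for one route and unit travel costs, with or without expected capacity constraints. The reduction also preserves the constant in the exponent: a running time of $(n!)^\alpha$ would solve Max-SAT on $\nu$ variables in $2^{(\alpha+o(1))\nu}$ time (Theorem 1).
2. Under the same assumption, no lower bound for partial routes that is computable in $2^{o(n\log n)}$ time is always within a factor $2^{n+C}$ of the best possible bound (Theorem 2).
3. For every fixed capacity, the exponent of $n!$ can be brought below one (Theorem 3).

Lower bounds of the form $2^{\Omega(n\log n)}$ have traditionally been based on the exponential time hypothesis. Examples are given by Lokshtanov et al. (2018), by Kim and Gonçalves (2013) for ordering constraints, and by Cygan et al. (2017) for subgraph isomorphism and quadratic assignment. Refutations of that hypothesis were announced in October 2026, as discussed by Alman et al. (2026), and we do not use it. We use the weaker assumption FPT ≠ W[1], whose role as a basis for running-time bounds is studied by Molter (2026). The statement on Max-SAT is an unconditional implication. We are not aware of an algorithm that achieves any $\alpha<1$ when both the number and the length of the clauses are unrestricted.

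Our reductions use three known ideas. The link between subexponential satisfiability algorithms and parameterized complexity goes back to Abrahamson et al. (1995), and the form we need is found in Chen et al. (2006). Guessing how often each value occurs, so that an assignment becomes a permutation, is used by Cygan et al. (2017). Forcing numbers to agree through their sum and their sum of squares is the idea of Behrend (1946), which Abboud et al. (2019) apply to subset sum.

The new ingredient is that optimal restocking can test the order of the customers. A vehicle that has not restocked has kept every partial sum of demands below a threshold. We design these thresholds so that, for each clause of a formula, exactly one sequence of demand types passes all of them and brings the total demand to the edge of the capacity. On that sequence, the route fails if and only if the order of the customers violates the clause.

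Table 1 gives an overview of the running times.

**Table 1:** Worst-case running times, up to pseudo-polynomial factors.

| Recourse | Instances | Running time | Where |
|---|---|---|---|
| Classical | All | At most $3^n$ | Standard, Section 2.3 |
| Reoptimization | One vehicle | At most $2^n$ | Standard, Section 2.3 |
| Preventive | All | At most $n!$ | Standard, Section 2.3 |
| Preventive | One route, unit costs | Not $2^{o(n\log n)}$, unless FPT = W[1] | Theorem 1 |
| Preventive | Fixed capacity $C$ | At most $2^{O(n)}(n!)^{1-1/(2C+2)}$ arithmetic operations | Theorem 3 |

Section 2 defines the problems. Section 3 introduces an intermediate ordering problem and its encoding by demands. We prove the lower bound for the VRPSD in Section 4, and the one for partial routes in Section 5. Section 6 treats fixed capacity, and Section 7 discusses the limits of the results. Two calculations are deferred to the appendices.

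## 2 Problem description

We use the model of Hoogendoorn and Spliet (2022), with integer demands that do not exceed the capacity. We write $[k]=\{1,\dots,k\}$, and logarithms have base 2.

### 2.1 Vehicle routing problem with stochastic demands

We are given a depot $0$, a set $V'$ of $n$ customers, symmetric rational travel costs $c_{(u,v)}\ge 0$, and an integer capacity $C\geq 1$. The demands $D_v$ are independent and take values in $\{0,\dots,C\}$ with given rational probabilities.

A route is a sequence of distinct customers, which a vehicle visits after leaving the depot fully loaded and before returning to it. We treat the two orientations of a cycle as different routes. A solution is a set of routes that partitions $V'$. Its value is the sum of the travel costs and the expected costs of recourse.

Minimizing this value is the Basic-VRPSD. The FR-VRPSD additionally prescribes the number of routes $m$. The VRPSD also imposes the expected capacity constraints, which require the expected demand on each route to be at most $C$.

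### 2.2 Recourse models

We describe a vehicle by its *consumption* $x\in\{0,\dots,C\}$, which is $C$ minus its load. Suppose it meets demand $d$ at customer $v$. If $x+d\le C$, its consumption becomes $x\oplus d=x+d$. Otherwise it makes a corrective return trip at costs $s_v=2c_{(0,v)}$, and its consumption becomes $x\oplus d=x+d-C$. Classical recourse allows no other action.

Preventive recourse also allows a return trip between consecutive customers $u$ and $v$. This costs $s_{(u,v)}=c_{(0,u)}+c_{(0,v)}-c_{(u,v)}$ and resets the consumption to $0$. For a route $R=(v_1,\dots,v_h)$, the optimal decisions follow from the recursion of Yang et al. (2000). Let $F_h=0$ and

$$G_p(x)=\sum_{d=0}^{C}\mathbb P(D_{v_p}=d)\big[s_{v_p}\mathbb 1(x+d>C)+F_p(x\oplus d)\big],\qquad 1\le p\le h, \tag{1}$$

$$F_p(x)=\min\big\{G_{p+1}(x),\ s_{(v_p,v_{p+1})}+G_{p+1}(0)\big\},\qquad 1\le p<h. \tag{2}$$

The expected costs of recourse are $Q(R)=G_1(0)$.

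### 2.3 Running times

Let $L$ be the sum of $n$, $C$ and the binary encoding length of the instance. A route can be evaluated in $L^{O(1)}$ time. Once the best route is known for every subset of customers, each of the three problems is solved in $3^nL^{O(1)}$ time by the usual recursion over partitions. Enumeration therefore takes $n!\,L^{O(1)}$ time.

Under classical recourse, the consumption after serving a set of customers depends only on their total demand. The expected costs of appending a customer to a route thus depend only on that customer, the set served so far, and its last member. Hence the recursion of Held and Karp (1962) gives the best route for all subsets in $2^nL^{O(1)}$ time. The same bound holds for reoptimization with one vehicle, where the state is the served set, the location and the consumption.

The assumption FPT ≠ W[1] means that, for no computable function $f$, one can decide in $f(\kappa)g^{O(1)}$ time whether a graph with $g$ vertices has a clique of size $\kappa$. As is customary in this context, $o(\cdot)$ is meant effectively: $o(y)$ is at most $y/\iota(y)$ for large $y$, where $\iota$ is computable, nondecreasing and unbounded.

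## 3 The box problem

An instance of the *box problem* consists of

- integers $k>M\ge2$ and $B\ge1$,
- levels $\lambda_1\le\dots\le\lambda_k$ in $[M]$, and
- a set $X_{t,v}\subseteq[M]$ for every box $t\in[B]$ and item $v\in[k]$.

An order $\pi=(v_1,\dots,v_k)$ of the items *hits* box $t$ if $\lambda_p\in X_{t,v_p}$ for all $p\in[k]$. The objective is to minimize the number $\Phi(\pi)$ of boxes that are hit. We relate this problem to satisfiability in Section 3.1, and encode it by integers in Section 3.2.

### 3.1 From satisfiability to boxes

All formulas are in conjunctive normal form, with clauses of arbitrary length.

**Lemma 1.** *Given a formula with $B$ clauses and a sufficiently large number $\nu$ of variables, one can construct $2^{o(\nu)}$ instances of the box problem in $2^{o(\nu)}B^{O(1)}$ time, with the following properties. They have $B$ boxes and common values of $k$ and $M$, where $M=o(k)$ and $k\log k=(1+o(1))\nu$. The minimum of $\Phi$ over all instances and orders is the minimum number of clauses violated by a truth assignment.*

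*Proof.* Let $b=\lfloor\log(\nu/\log^2\nu)\rfloor$, $M=2^b$ and $k=\lceil\nu/b\rceil$. Then $k=(1+o(1))\nu/\log\nu$ and $M\le\nu/\log^2\nu$. After adding unused variables, split the variables into $k$ groups of size $b$, which are the items. Identify the truth assignments of each group with $[M]$. Let $X_{t,v}$ consist of the assignments of group $v$ that satisfy no literal of clause $t$.

Create one instance for each nondecreasing sequence $\lambda\in[M]^k$. There are at most $2^{k+M}=2^{o(\nu)}$ of them. An order $\pi$ defines the truth assignment that gives $\lambda_p$ to group $v_p$. This assignment violates clause $t$ if and only if $\pi$ hits box $t$. Every truth assignment arises in this way, by sorting the groups according to their values. □

The next lemma is known (Chen et al., 2006). We include the short proof for completeness.

**Lemma 2.** *If satisfiability of formulas with $\nu$ variables and $B$ clauses can be decided in $2^{o(\nu)}B^{O(1)}$ time, then FPT = W[1].*

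*Proof.* Consider a graph with $g$ vertices and a clique size $\kappa\ge 2$. Name the vertices by strings of $\beta=\lceil\log g\rceil$ bits, and introduce $\kappa$ blocks of $\beta$ variables. For every two blocks, and every pair of strings that does not name two adjacent vertices, add a clause that forbids this pair of strings in these blocks. The formula has at most $4\kappa^2g^2$ clauses, and is satisfiable if and only if the clique exists.

The assumed algorithm takes $2^{\kappa\beta/\iota(\kappa\beta)}(\kappa g)^{O(1)}$ time. If $\iota(\kappa\beta)\ge\kappa$, the first factor is at most $2g$. Otherwise $g$ is bounded by a computable function of $\kappa$, and we use enumeration. □

### 3.2 Encoding boxes as demands

Fix an instance of the box problem, and let $A=k(B+M)^2$. For $t\in[B]$ and $\ell\in[M]$, define the *code*

$$a(t,\ell)=A+tA^2+t^2A^3+\ell^2A^4+\ell A^5. \tag{3}$$

For $t\in[B]$ and $p\in[k]$, define targets, thresholds and a capacity by

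$$y_t=\sum_{i=1}^k a(t,\lambda_i),\qquad H_p=\Big(1+\sum_{i=1}^p\lambda_i\Big)A^5,\qquad C=4(kM+1)A^5. \tag{4}$$

In a sum of at most $k$ codes, the coefficients of $A,\dots,A^4$ are smaller than $A$. These coefficients are therefore digits in base $A$, and the sum is less than $C/4$. Furthermore, $0<H_1<\dots<H_k\le C/4$. Let $J=\{p\in[k-1]:\lambda_p<\lambda_{p+1}\}$.

**Lemma 3.** *The following holds for every $t\in[B]$.*

1. *For all $p\in[k]$, $\sum_{i=1}^p a(t,\lambda_i)\le H_p$.*
2. *If $h\le k$ and $\sum_{i=1}^h a(t_i,\ell_i)=y_t$, then $h=k$ and $t_i=t$ for all $i$.*
3. *If additionally $\sum_{i=1}^p a(t_i,\ell_i)\le H_p$ for all $p\in J$, then $\ell_i=\lambda_i$ for all $i$.*

*Proof.* The terms with $A,\dots,A^4$ add up to less than $A^5$, which gives property 1. For property 2, comparing digits yields $h=k$ and

$$\sum_i t_i=kt,\qquad \sum_i t_i^2=kt^2,\qquad \sum_i\ell_i^2=\sum_i\lambda_i^2,\qquad \sum_i\ell_i=\sum_i\lambda_i .$$

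The first two equations imply $\sum_i(t_i-t)^2=0$.

For property 3, let $e_p=\sum_{i\le p}(\ell_i-\lambda_i)$, so that $e_k=0$. For $p\in J$, the sum of the first $p$ codes is strictly larger than $A^5\sum_{i\le p}\ell_i$ and at most $H_p$. Hence $e_p\le0$. Summation by parts gives

$$\sum_{p=1}^k\lambda_p(\ell_p-\lambda_p)=\sum_{p\in J}(\lambda_p-\lambda_{p+1})e_p\ge0 .$$

Therefore

$$\sum_p(\ell_p-\lambda_p)^2=\sum_p\ell_p^2-\sum_p\lambda_p^2-2\sum_p\lambda_p(\ell_p-\lambda_p)\le0. \qquad\square$$

## 4 Lower bound for the VRPSD

We now turn an instance of the box problem into a routing instance with only one more customer than there are items.

### 4.1 The instance

The customers are the $k$ items and a customer $z$, so $n=k+1$. The capacity is given by (4). All travel costs are $1$, so a corrective return trip costs $2$ and a preventive one costs $1$. Let

$$r=\frac1{8k},\qquad \delta=\frac{r}{32n^2BM},$$

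and define the increasing sequence

$$\varphi_0=0,\qquad \varphi_p=1-\big(k-p-\tfrac12\big)r\quad(1\le p<k),\qquad \varphi_k=\tfrac32 .$$

The demands are given in Table 2. All remaining probability is placed on demand $0$.

**Table 2:** Positive demands of the instance.

| Customer | Demand | Probability | Range |
|---|---|---|---|
| Item $v$ | $C$ | $r$ | |
| Item $v$ | $a(t,\ell)-\mathbb 1(\ell\notin X_{t,v})$ | $\delta$ | $t\in[B]$, $\ell\in[M]$ |
| $z$ | $C-H_p$ | $(\varphi_p-\varphi_{p-1})/2$ | $p\in[k]$ |
| $z$ | $C+1-y_t$ | $\delta$ | $t\in[B]$ |

We say that item $v$ *lowers* the code $a(t,\ell)$ if $\ell\notin X_{t,v}$. Apart from these changes by one unit, the items have identical distributions. All probabilities are multiples of $\delta$, where $1/\delta$ is an integer that is at most $C$. The instance is constructed in $(kB)^{O(1)}$ time, and $L=(kB)^{O(1)}$.

### 4.2 Expected costs of recourse

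The first and third rows of Table 2 serve to place $z$ last and to make $H_1,\dots,H_k$ the optimal restocking thresholds. We verify this in Appendix A, where we prove the following lemma.

**Lemma 4.** *The instance has the following properties.*

1. *The total expected demand is less than $C$.*
2. *A route $R$ through all customers has $Q(R)\le kr+r/16$ if it ends with $z$, and $Q(R)\ge kr+3r/16$ otherwise.*
3. *If such a route ends with $z$, it is optimal to make a preventive return trip after position $p\in[k]$ if and only if the consumption exceeds $H_p$.*

The other two rows make the expected costs of recourse count the boxes that are hit.

**Lemma 5.** *There is a number $Q_0$ such that, for every order $\pi$ of the items,*

$$Q(\pi,z)=Q_0+2\delta^{k+1}\Phi(\pi). \tag{5}$$

*Proof.* We generate the demands by position. Draw independent labels $\omega_1,\dots,\omega_k$, where a label is $C$ with probability $r$, is each pair $(t,\ell)$ with probability $\delta$, and is $0$ otherwise. Together with the item in position $p$, the label $\omega_p$ determines the demand in that position.

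We compare the vehicle with a *reference vehicle* that sees the same labels and the same demand at $z$, but for which no code is lowered. Both use the thresholds of Lemma 4. The expected costs of recourse $\bar Q$ of the reference vehicle do not depend on $\pi$. Denote the consumptions of the actual and the reference vehicle by $x$ and $\bar x$.

We claim that, until they arrive at $z$, the vehicles make the same return trips and are in one of three situations:

- (a) $x=\bar x=0$, and no code has been drawn since the start or the last preventive return trip.
- (b) $x=\bar x=C$, and no code has been drawn since that moment.
- (c) $\bar x$ is the nonempty sum of the codes drawn since that moment, and $\bar x-x$ is the number of these codes that were lowered.

In situation (c), $\bar x$ is a multiple of $A$ and $0\le\bar x-x\le k<A$. In particular, $0<x\le \bar x<C/4$.

The claim follows by induction over the positions. Label $0$ changes nothing. Label $C$ turns (a) into (b) without a corrective trip. In (b) and (c), it causes a corrective trip for both vehicles and leaves the consumptions unchanged. A code always leads to (c). It causes a corrective trip for both vehicles from (b), and for neither from (a) or (c). Finally, because every threshold is a multiple of $A$,

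$$x>H_p\iff\bar x>H_p\qquad\text{for all }p\in[k]. \tag{6}$$

The preventive return trips thus coincide, and they lead to (a). This proves the claim.

Now consider the arrival at $z$. Demand $0$ causes no corrective trip, and demand $C-H_p$ has the same effect on both vehicles by (6). With demand $C+1-y_t$, a vehicle makes a corrective trip if and only if its consumption is at least $y_t$. Since $y_t$ is a multiple of $A$, the vehicles differ precisely when $\bar x=y_t$ and $x<\bar x$. In that case only the reference vehicle makes the trip.

Suppose $\bar x=y_t$. By property 2 of Lemma 3, all $k$ labels are codes of box $t$, and no preventive return trip was made. Every partial sum was therefore at most its threshold. By property 3, $\omega_p=(t,\lambda_p)$ for all $p$. Conversely, these labels give $\bar x=y_t$ by property 1.

These labels and the demand $C+1-y_t$ occur together with probability $\delta^{k+1}$. Some code among them is lowered if and only if $\pi$ does not hit box $t$. We conclude that $Q(\pi,z)=\bar Q-2\delta^{k+1}(B-\Phi(\pi))$. □

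### 4.3 Running time of exact algorithms

**Theorem 1.** *Consider the Basic-VRPSD, or the FR-VRPSD or VRPSD with $m=1$, under preventive recourse. Restrict it to instances in which all travel costs are $1$, the total expected demand is less than $C$, and the probabilities have a common denominator of at most $C$.*

1. *Unless FPT = W[1], the optimal value cannot be computed in $2^{o(n\log n)}L^{O(1)}$ time.*
2. *If it can be computed in $(n!)^\alpha L^{O(1)}$ time for a constant $\alpha>0$, then Max-SAT with $\nu$ variables and $B$ clauses of arbitrary length can be solved in $2^{(\alpha+o(1))\nu}B^{O(1)}$ time.*

*Proof.* The instance of Section 4.1 satisfies the restrictions, and the expected capacity constraints exclude none of its routes. A solution with $j$ routes has travel costs $n+j$. By Lemma 4, a single route that ends with $z$ has value less than $n+2$, and is better than every single route that does not end with $z$. By Lemma 5, the optimal value in all three problems is

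$$n+1+Q_0+2\delta^{k+1}\min_\pi\Phi(\pi).$$

We obtain $Q_0$ in $L^{O(1)}$ time by evaluating $Q$ and $\Phi$ for one order. The optimal value therefore determines $\min_\pi\Phi(\pi)$.

Given a formula, apply this to each of the $2^{o(\nu)}$ instances of Lemma 1. This gives the minimum number of violated clauses. Here $\log n!\le n\log n=(1+o(1))\nu$ and $L=(\nu B)^{O(1)}$, which proves statement 2. An algorithm as in statement 1 would give a total time of $2^{o(\nu)}B^{O(1)}$, so that FPT = W[1] by Lemma 2. □

In these instances all single routes have the same travel costs, and under classical recourse they would also have the same expected costs of recourse. The difficulty is thus entirely due to preventive recourse.

## 5 Lower bounds for partial routes

The simplest partial route is $(\{0\},V',\{0\})$, which prescribes the customers of a route but not their order. Its best possible lower bound is

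$$P^*=\min\{Q(R):R\text{ visits all customers in }V'\}.$$

For $m=1$, this is also the best constant lower bound on the expected costs of recourse with which an integer L-shaped method can be initialized. Under classical recourse, the recursion of Section 2.3 computes $P^*$ in $2^nL^{O(1)}$ time.

The differences in (5) are very small, so Theorem 1 leaves room for good approximations of $P^*$. We now use a second construction to exclude these as well.

### 5.1 Critical routes

Let $T=C+1$. Suppose every customer $v$ has a set of *options* $O_v\subseteq[C]$, and every pair of customers has a *barrier* $W_{(u,v)}\in[T]$. For $0<\varepsilon\le1/(4n)$, define an instance by

$$c_{(0,v)}=1,\qquad c_{(u,v)}=2-\varepsilon^{\,T-W_{(u,v)}},\qquad \mathbb P(D_v=d)=\varepsilon^d\quad(d\in O_v), \tag{7}$$

with the remaining probability on demand $0$. All travel costs lie in $[1,2]$, so they satisfy the triangle inequality. The total expected demand is at most $n\varepsilon/(1-\varepsilon)^2<1$. Moreover, $s_v=2$ and $s_{(u,v)}=\varepsilon^{T-W_{(u,v)}}$.

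We call a route $(u_1,\dots,u_n)$ *critical* if there are an index $i$ and demands $d_j\in O_{u_j}\cup\{0\}$ for $j\le i$, with $d_i>0$, such that

$$d_1+\dots+d_i=T,\qquad d_1+\dots+d_j\le W_{(u_j,u_{j+1})}\quad\text{for all }j<i. \tag{8}$$

The following estimates are proven in Appendix B.

**Lemma 6.** *Let $R$ be a route through all customers of instance (7). If $R$ is critical, then $Q(R)\ge\varepsilon^T/2$. Otherwise $Q(R)\le3nT^n\varepsilon^{T+1}$.*

### 5.2 The instance

Take an instance of the box problem, with the notation of Section 3.2. The customers are the $k$ items and a *checkpoint* $w_p$ for each $p\in J$, so $k\le n<k+M$. We define the options and barriers as follows.

- Item $v$ has the *light* options $1$ and $a(t,\ell)$, and the *heavy* options $a(t,\ell)+T-y_t$, for all $t\in[B]$ and $\ell\in X_{t,v}$.
- Checkpoint $w_p$ has only the heavy option $T-(p+1)$.
- The barrier of a pair is the smallest $H_p$ for which $w_p$ belongs to the pair. It is $T$ for a pair of items.

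All options lie in $[C]$, because $a(t,\ell)<(M+1)A^5\le kA^5<y_t$. Light options of distinct items sum to less than $C/4$, and each heavy option exceeds $T/2$. Hence, demands that satisfy (8) include exactly one heavy option.

**Lemma 7.** *Some route through all customers is not critical if and only if $\min_\pi\Phi(\pi)=0$.*

*Proof.* First suppose every order hits a box. Consider any route, and let $(v_1,\dots,v_k)$ be the order of its items.

If some checkpoint $w_p$ is preceded by more than $p$ items, give demand $1$ to $p+1$ of them and demand $T-(p+1)$ to $w_p$. This satisfies (8), as all barriers exceed $k$.

Otherwise, let $t$ be a box that the order hits. Give demand $a(t,\lambda_p)$ to $v_p$ for $p<k$, demand $a(t,\lambda_k)+T-y_t$ to $v_k$, and demand $0$ to the checkpoints. The total is $T$. On an edge that comes before $v_k$ and is incident to $w_p$, at most $p$ items have been served. The partial sum is then at most $H_p$ by property 1 of Lemma 3. So the route is critical in both cases.

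Next suppose $\pi=(v_1,\dots,v_k)$ hits no box. Insert $w_p$ directly after $v_p$ for each $p\in J$, and assume that this route has demands satisfying (8). We distinguish two cases.

*Case I: the heavy option belongs to a checkpoint $w_p$.* It exceeds the barrier of the edge leaving $w_p$, so it must be the last positive demand. The light options sum to $p+1<A$, so they consist of $p+1$ ones. However, only $p$ items precede $w_p$.

*Case II: the heavy option is $a(t,\ell)+T-y_t$ and belongs to an item.* Replace it by the light option $a(t,\ell)$ of that item. No partial sum increases, and the total becomes $y_t$. The number of ones is at most $k<A$ and is divisible by $A$, so it is zero. By property 2 of Lemma 3, every item $v_p$ now has a demand $a(t,\ell_p)$, where $\ell_p\in X_{t,v_p}$. In particular, $i=n$ in (8). For $p\in J$, the barrier of $(v_p,w_p)$ bounds the sum of the first $p$ codes by $H_p$. By property 3, $\ell_p=\lambda_p$ for all $p$, so $\pi$ hits box $t$.

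Both cases give a contradiction, so the route is not critical. □

### 5.3 Quality of computable bounds

**Theorem 2.** *Fix an integer $q\ge1$ and let $\rho=2^{(n+C)^q}$. Consider the task of computing a number $P$ with $P^*/\rho\le P\le P^*$ under preventive recourse, for instances with travel costs in $[1,2]$ and total expected demand less than $C$.*

1. *Unless FPT = W[1], this cannot be done in $2^{o(n\log n)}L^{O(1)}$ time.*
2. *If it can be done in $(n!)^\alpha L^{O(1)}$ time for a constant $\alpha>0$, then satisfiability with $\nu$ variables and $B$ clauses of arbitrary length can be decided in $2^{(\alpha+o(1))\nu}B^{O(1)}$ time.*

*Proof.* Use the instance of Section 5.2 with $\varepsilon=1/(12nT^n\rho)$. Every number in (7) has $O(T\log(1/\varepsilon))$ bits. So $L=(kB)^{O(1)}$, and the instance is constructed in $(kB)^{O(1)}$ time.

We apply Lemmas 6 and 7. If $\min_\pi\Phi(\pi)=0$, then $P\le P^*\le\varepsilon^T/(4\rho)$. Otherwise $P\ge P^*/\rho\ge\varepsilon^T/(2\rho)$. The value of $P$ thus decides which case holds.

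Doing so for all instances of Lemma 1 decides satisfiability. Since $k\le n<k+M$ and $M=o(k)$, we again have $n\log n=(1+o(1))\nu$. Both statements now follow as in Theorem 1. □

Theorem 2 covers the three pseudo-polynomial bounds of Hoogendoorn and Spliet (2022). It also covers any strengthening of them that spends pseudo-polynomial time on every subset of customers.

## 6 Fixed vehicle capacity

In both reductions the capacity grows with the instance. For fixed capacity, enumeration can be improved by meeting in the middle, in the spirit of Horowitz and Sahni (1974).

We use the following result of Matoušek (1992). For fixed $d\ge2$, a set of $N$ points in $\mathbb R^d$ can be preprocessed deterministically with $O(N\log N)$ operations, after which the points in a query simplex, and hence in a query halfspace, can be counted with $N^{1-1/d}(\log N)^{O(1)}$ operations.

**Theorem 3.** *For every fixed $C$, the Basic-VRPSD, FR-VRPSD and VRPSD with preventive recourse can be solved with $2^{O(n)}(n!)^{1-1/(2C+2)}L^{O(1)}$ arithmetic operations and comparisons.*

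*Proof.* By Section 2.3, it suffices to find the best route for every set $S$ of $h\ge2$ customers. Let $i=\lfloor h/2\rfloor$ and $N=\lceil n/2\rceil!$. Enumerate $S$, the set $S_1$ of its first $i$ customers, and the customer $w$ in position $i+1$. There are at most $n3^n$ choices.

For each order of $S\setminus S_1$ that starts with $w$, use (1) and (2) to compute a point $Y\in\mathbb R^{C+1}$. Its coordinate $Y_x$ is the sum of the remaining travel costs and the optimal expected costs of recourse, on arrival at $w$ with consumption $x$. There are at most $N$ such points, which we preprocess.

Next, enumerate the orders of $S_1$, together with all restocking rules for the first $i$ positions. A rule prescribes a decision for each position and consumption, so there are at most $N2^{(C+1)n}$ combinations. For each, compute the expected costs $\gamma$ incurred until arrival at $w$, including travel, and the distribution $\mu$ of the consumption on arrival. The best route consistent with $S_1$ and $w$ has value

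$$\min_{(\gamma,\mu)}\ \min_Y\ \{\gamma+\mu^\top Y\}.$$

Whether this is at most $\theta$ is decided by one halfspace query per combination. All candidate values have a common denominator and numerators of $L^{O(1)}$ bits, so binary search on $\theta$ finds the minimum in $L^{O(1)}$ rounds. Scanning the points for one successful query recovers the route.

The total number of operations is $2^{O(n)}N^{2-1/(C+1)}L^{O(1)}$. Since $N^2\le(n+1)!$, the result follows. □

## 7 Conclusion

Unless FPT = W[1], preventive recourse admits no algorithm comparable to that of Held and Karp, although classical recourse and reoptimization both do. Under the same assumption, the best possible bound for a partial route cannot even be approximated in $2^{o(n\log n)}L^{O(1)}$ time. Worst-case guarantees of that order therefore require additional assumptions on the instances.

The scope of these results is limited in three ways. First, they concern specially designed distributions and travel costs, and do not predict performance on benchmark instances. Second, the instances obtained from the clique problem have capacities and supports that need not be polynomial in $n$. If an algorithm is fast only for capacities polynomial in $n$, our reductions give conclusions only for formulas with polynomially many clauses. Third, the differences in expected costs of recourse are exponentially small compared with the travel costs. The results thus do not exclude fast approximation of the total costs.

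It remains open whether a single-exponential exact algorithm exists for identically distributed demands, for Poisson demands, for customers in the Euclidean plane, or for every fixed capacity.

## A Optimal restocking thresholds

*Proof of Lemma 4.* The total expected demand is at most

$$k(r+BM\delta)C+\big(\tfrac34+B\delta\big)C\le\big(\tfrac78+nBM\delta\big)C<C,$$

which proves property 1.

For the other properties, consider the *simplified instance* in which the demands in the second and fourth rows of Table 2 are replaced by $0$. We mark its quantities by a circle. Fix a route through all customers.

For the simplified instance, the bracket in (1) lies in $[0,2n]$. At most $BM\delta$ of probability is moved for each customer, so

$$\|G_p-G^\circ_p\|_\infty\le\|F_p-F^\circ_p\|_\infty+2nBM\delta .$$

By (2), $\|F_p-F_p^\circ\|_\infty\le\|G_{p+1}-G^\circ_{p+1}\|_\infty$. Backward induction gives

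$$\|G_p-G_p^\circ\|_\infty\le2n^2BM\delta=r/16\qquad\text{for all }p. \tag{9}$$

Next, we solve the simplified instance. Let $G^\circ_{n+1}=0$ and $g_p(x)=G^\circ_{p+1}(x)-G^\circ_{p+1}(0)$. Then

$$F_p^\circ(x)=G^\circ_{p+1}(0)+\min\{1,g_p(x)\}.$$

Suppose position $p$ holds an item. Demand $C$ takes consumption $0$ to $C$ at no costs, and leaves any consumption $x\ge1$ unchanged at costs $2$. Therefore

$$G_p^\circ(0)=G^\circ_{p+1}(0)+r\min\{1,g_p(C)\}, \tag{10}$$

$$g_{p-1}(x)=\min\{1,g_p(x)\}+2r-r\min\{1,g_p(C)\}\qquad(x\ge1). \tag{11}$$

*Case I: $z$ is last.* Let $\varphi(x)=2\,\mathbb P(x+D^\circ_z>C)$. This equals $\varphi_j$, where $j$ is the number of thresholds strictly below $x$. We have $G_n^\circ(0)=0$ and $g_k=\varphi$, so $g_k(C)=3/2$. By (11), $g_p(C)\ge1$ for all $p\le k$, and

$$g_p(x)=\min\{1+r,\ \varphi(x)+(k-p)r\}\qquad(p<k,\ x\ge1).$$

By (10), $Q^\circ(R)=kr$.

Let $p\in[k]$. If $x\le H_p$, then $\varphi(x)\le\varphi_{p-1}\le1-(k-p+\frac12)r$, and so $g_p(x)\le1-r/2$. If $x>H_p$, then $\varphi(x)\ge\varphi_p\ge1-(k-p-\frac12)r$, and so $g_p(x)\ge1+r/2$. By (9), the difference $G_{p+1}(x)-G_{p+1}(0)$ is within $r/8$ of $g_p(x)$. It thus exceeds the costs $1$ of a preventive return trip if and only if $x>H_p$. This proves property 3.

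*Case II: $z$ is followed by $h\ge1$ items.* Let $i=n-h$ be its position. Starting from $g_n=0$, equation (11) gives, for all $x\ge1$,

$$g_i(x)=\gamma,\qquad\text{where }\gamma=2\big(1-(1-r)^h\big).$$

Here we use that all intermediate values are at most $2kr<1$. Moreover, $\gamma\ge2hr(1-kr)=\frac74hr$.

The demand of $z$ is positive with probability $3/4$. Hence

$$G_i^\circ(0)=G^\circ_{i+1}(0)+\tfrac34\gamma,\qquad G^\circ_i(C)=G^\circ_{i+1}(0)+\gamma+\tfrac32 .$$

It follows that $g_{i-1}(C)\ge1$, and by (11) this persists at all earlier positions. By (10), each of the $k-h$ items before $z$ adds $r$, so

$$Q^\circ(R)\ge(k-h)r+\tfrac{21}{16}hr\ge kr+r/4 .$$

Combining both cases with (9) proves property 2. □

## B Expected costs of critical routes

*Proof of Lemma 6.* Each demand is zero with probability at least $1-2\varepsilon$, and $(1-2\varepsilon)^n\ge1/2$. Any specified sequence of possible demands at the first few customers, with sum $y$, therefore has probability between $\varepsilon^y/2$ and $\varepsilon^y$.

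Suppose $R$ is critical, and follow an optimal deterministic policy along demands that satisfy (8). If it makes a preventive return trip after some position $j<i$, the expected costs are at least

$$\tfrac12\,\varepsilon^{\,d_1+\dots+d_j}\,\varepsilon^{\,T-W_{(u_j,u_{j+1})}}\ge\tfrac12\varepsilon^T .$$

Otherwise, the total demand $T>C$ forces a corrective return trip, and the expected costs are at least $\varepsilon^T$.

Now suppose $R$ is not critical. Consider the policy that makes a preventive return trip on an edge if and only if the consumption exceeds the barrier of that edge. Let $Z$ be the total demand. There are at most $T^n$ demand vectors, so $\mathbb P(Z>W)\le T^n\varepsilon^{W+1}$ for every integer $W\ge0$.

The consumption never exceeds $Z$. The expected preventive costs on an edge with barrier $W$ are thus at most $\varepsilon^{T-W}T^n\varepsilon^{W+1}$. Over the whole route, they are at most $nT^n\varepsilon^{T+1}$.

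We claim that corrective return trips occur only if $Z>T$. There are none if $Z\le C$. If $Z=T$, let $i$ be the last position with positive demand. Since $R$ is not critical, there is a first position $j<i$ at which the partial sum exceeds the barrier. This partial sum lies between $1$ and $T-1=C$. The vehicle therefore serves the first $j$ customers without any return trip, and then restocks preventively. The remaining demand is at most $C$, which proves the claim.

The expected corrective costs are thus at most $2n\,\mathbb P(Z>T)\le2nT^n\varepsilon^{T+1}$. Adding the preventive costs gives $Q(R)\le3nT^n\varepsilon^{T+1}$. □
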